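# On the Optimality of Edge Deletion for Non-Degenerate Bayesian Networks of Bounded Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a circuit or tensor network can approximate the posterior of a Bayesian network much better than the network itself does once some edges are deleted. The answer is no for every bounded-degree network whose parameters are bounded away from zero and whose interactions, given the evidence, are not weak. For any size $S$, an algorithm polynomial in $S$ and the network size deletes edges until the treewidth is $O(\log S)$. The resulting KL-divergence is within a constant factor of the best attained by any nonnegative decomposable circuit of size $S$, or any tree tensor network of rank $S$. Richer compensation, which we do not compute efficiently, lowers the factor to $1+\epsilon$. This holds against both kinds of model for the variational divergence, and against tensor networks for the forward divergence. An example shows that the assumption on weak interactions cannot be dropped.

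## 1 INTRODUCTION

When exact inference in a Bayesian network is too expensive, one can replace the network by a tractable model and answer queries there. The plainest way to obtain such a model is to delete edges until the treewidth is small. Choi, Chan and Darwiche [2005] showed how to do so in light of the evidence, and bounded the KL-divergence between the two posteriors. They left a principled choice of edges to future work.

Far richer tractable models are available. One may change the graph, add latent variables, form mixtures, or use a circuit that decomposes the variables differently in different contexts. Tensor networks even allow negative and complex parameters. For particular distributions these devices give exponential savings. This raises a question that comes before the choice of edges: how much is lost by confining ourselves to edge deletion?

We answer both questions for networks of bounded degree with no extreme parameters and no weak interactions. For each such network and each instantiation of evidence, the best accuracy of these models is governed, up to constants, by one number. It counts the links that must be removed from the moral graph to make its treewidth logarithmic in the model size. Edge deletion attains this accuracy at polynomially related cost, and suitable edges can be found efficiently.

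The lower bound needs no complexity assumption. It also applies to the parameters and evidence at hand, and not merely to a worst case on the same graph.

Section 2 defines the networks and the competing models. Section 3 gives the lower bound and the method for choosing edges. Section 4 shows when the constant factor can be reduced to $1+\epsilon$, and Section 5 derives tradeoffs between size and accuracy. We review earlier work in Section 6 and conclude in Section 7. The proofs and an example appear in the appendices.

## 2 SIMPLIFYING A NETWORK

Let $N$ be a Bayesian network whose variables have at least two values, and let $\mathbf e$ be evidence. We write $V$ for the set of unobserved variables, $n=|V|$, and $P=Pr(\cdot|\mathbf e)$ for the posterior on $V$. Logarithms are natural.

Two variables of $V$ are joined by a *link* if they occur together in a conditional probability table (CPT). The *link graph* $G$ is thus the moral graph restricted to $V$. The *strength* of a link $uv$ is

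$$\max\left|\log\frac{P(a,b,z)\,P(a',b',z)}{P(a,b',z)\,P(a',b,z)}\right|,$$

over values $a,a'$ of $u$, values $b,b'$ of $v$, and instantiations $z$ of the remaining variables. Only CPTs containing both $u$ and $v$ affect this ratio.

Throughout the paper we assume three conditions, with constants $\Delta\ge2$, $\gamma>0$ and $0<\tau\le1$.

1. Every variable has at most $\Delta$ neighbors in the moral graph of $N$.
2. Every CPT entry is at least $\gamma$.
3. Every link has strength at least $\tau$.

Conditions 2 and 3 are what we mean by *non-degenerate*. They do not require correlations to decay with distance, and the evidence need not be typical. Constants hidden in asymptotic notation may depend on $\Delta,\gamma,\tau$.

**Definition 1 (Edge Deletion)** *Let $X$ have parents $Y$ and $\mathbf U$. To delete $Y\to X$ is to remove that edge and give $X$ the CPT*

$$\theta'_{x|\mathbf u}=\sum_y\theta_{x|y\mathbf u}\,q(y),$$

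*for some distribution $q$ on $Y$. Several edges are deleted one after another.*

In [Choi *et al.*, 2005], $q$ is the posterior of $Y$ or an iterative estimate of it. The results of Section 3 hold for every choice of $q$.

We compare edge deletion with two kinds of model. A *circuit* is an acyclic graph of gates, each of which represents a distribution on a set of variables called its *scope*.

- A leaf is a distribution on one variable.
- A product gate multiplies two gates with disjoint scopes.
- A sum gate is a convex combination of gates with equal scopes.

The root has scope $V$. Every smooth decomposable circuit with nonnegative weights can be normalized to this form [Peharz *et al.*, 2015]. Circuits include sum-product networks and the traces of classical exact inference algorithms [Darwiche, 2003]. We require neither determinism nor a fixed way of splitting scopes.

A *hierarchy* on a set is a rooted binary tree whose leaves are its elements. The set of leaves below a node is a *cluster*. A distribution $Q$ has *tree rank* at most $S$ if there is a hierarchy on $V$ such that the matrix $Q(x_A,x_{V\setminus A})$ has rank at most $S$ for every cluster $A$.

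Tensor trains and tree tensor networks of bond dimension $r$ have tree rank at most $r$, whatever their real or complex entries. Their squared moduli [Glasser *et al.*, 2019] have tree rank at most $r^2$. A graphical model of treewidth $t$ with $d$-valued variables has tree rank at most $d^{t+1}$, even after any number of latent variables are summed out.

**Definition 2 (Model)** *For $S\ge2$, a model of size $S$ is a distribution on $V$ that has a circuit with at most $S$ gates, or has tree rank at most $S$.*

## 3 QUALITY OF THE BEST APPROXIMATION

Let $KL(P,Q)=\sum_xP(x)\log(P(x)/Q(x))$. We treat both directions at once through

$$D(P,Q)=-2\log\sum_x\sqrt{P(x)Q(x)}.$$

By Jensen's inequality, $D(P,Q)$ is at most both $KL(P,Q)$ and $KL(Q,P)$.

Let $\mathrm{del}_w(G)$ be the least number of links whose removal leaves treewidth at most $w$, and put

$$c=\frac{\gamma^{2\Delta(\Delta+1)}\,\tau^2}{324\,\Delta^4}.$$

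### 3.1 A BOUND FOR ALL MODELS

A model need not resemble $N$, and it need not omit any particular link. It still pays a fixed price for each link that edge deletion would have to remove.

**Theorem 1** *Let $Q$ be a model of size $S$, and let $w=4\lceil(2/c)\log(2S)\rceil$. Under Conditions 1–3,*

$$D(P,Q)\ \ge\ c\cdot\mathrm{del}_w(G).$$

The proof follows a circuit as it generates a sample, and records a gate whenever too many links leave its scope. Given the recorded gates, the sample splits into independent blocks of small treewidth. Naming a gate conveys at most $\log S$ nats, while the links severed at that gate cost more than this.

If Condition 3 fails, the same proof gives the bound with $G$ replaced by its subgraph of links of strength at least $\tau$.

### 3.2 CHOOSING THE EDGES

We need to approximate $\mathrm{del}_w(G)$ when $w$ is logarithmic, so the running time must be singly exponential in $w$.

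**Theorem 2** *Assume Conditions 1 and 2, and let $w\ge1$ be an integer. In time $2^{O(w)}\mathrm{poly}(|N|)$ one can select edges whose deletion gives a network $N'$, with posterior $P'$, such that:*

- *the link graph of $N'$ has treewidth less than $96\Delta(w+1)$;*
- *for all $x$, $\ \left|\log\dfrac{P'(x)}{P(x)}\right|\le6\Delta\log(1/\gamma)\cdot\mathrm{del}_w(G)$.*

The algorithm begins with every link removed. It then restores groups of links whenever this can be paid for by removing fewer others. It also supplies a tree decomposition for the result.

Running it with the width from Theorem 1 gives our main result.

**Theorem 3** *Assume Conditions 1–3. Given $S$, one can delete edges in time polynomial in $S$ and $|N|$ so that the link graph has treewidth $O(\log S)$ and, for every model $Q$ of size $S$,*

$$\max_x\left|\log\frac{P'(x)}{P(x)}\right|\ \le\ \frac{6\Delta\log(1/\gamma)}{c}\,\min\{KL(P,Q),\,KL(Q,P)\}.$$

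The left side bounds both $KL(P,P')$ and $KL(P',P)$. Exact inference in $N'$ given $\mathbf e$ takes time polynomial in $S$ and $|N|$. The competitor $Q$, in contrast, may have been found with unlimited computation.

## 4 COMPENSATING FOR DELETED LINKS

The factor in Theorem 3 is large. One might suspect that it hides a real gain in accuracy for the richer models. In the two settings below, that gain disappears once we compensate properly for what was deleted.

For a partition $\pi$ of $V$, let $\mathrm{cut}(\pi)$ be the set of links between different blocks. A *product over $\pi$* is a distribution $R=\prod_{B\in\pi}R_B(x_B)$. A product that minimizes $KL(R,P)$ satisfies the fixed point equations

$$R_B(x_B)\ \propto\ \prod_X\exp E_R[\log\theta_X\mid x_B],\tag{1}$$

where $\theta_X$ is the CPT of $X$ with the evidence substituted. Each CPT is averaged geometrically over the variables outside the block. Hence $R$ factorizes over $G-\mathrm{cut}(\pi)$, meaning that it is a product of nonnegative functions on cliques of that graph.

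**Theorem 4** *Assume Conditions 1–3. Let $Q$ be a model of size $S$ and let $0<\epsilon\le1$. There are a partition $\pi$ and a product $R$ over $\pi$ that satisfies (1) and has*

$$KL(R,P)\le(1+\epsilon)\,KL(Q,P).$$

*The treewidth of $G-\mathrm{cut}(\pi)$ is $O(\epsilon^{-1}\log S)$ if $Q$ is a circuit, and $O(\epsilon^{-3}\log S)$ otherwise.*

The quantity $KL(Q,P)$ is the gap in the variational lower bound that $Q$ gives on $\log Pr(\mathbf e)$. So on these networks, mean field over suitable blocks matches that gap to within any fixed percentage, using a model of polynomially related size.

For the forward divergence, the natural compensation uses the true posterior, as in [Choi *et al.*, 2005]. Let $P_\pi$ be the product of the marginals of $P$ on the blocks. It keeps the CPTs inside each block and adds one factor on the variables of that block which have lost a link.

**Theorem 5** *Assume Conditions 1–3. Let $Q$ have tree rank at most $S$ and let $0<\epsilon\le1$. There is a partition $\pi$ such that $P_\pi$ factorizes over a graph of treewidth $O(\epsilon^{-1}\log S)$ and*

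$$KL(P,P_\pi)\le(1+\epsilon)\,KL(P,Q).$$

Theorems 4 and 5 are existence results. For the forward divergence against general circuits, we claim only the constant factor of Theorem 3.

## 5 SIZE AND ACCURACY

Fix either direction of the KL-divergence, and let $\kappa(S)$ be its least value between $P$ and a circuit with at most $S$ gates. The link graph determines this function up to constants.

**Corollary 1** *Under Conditions 1–3, there is a constant $C=C(\Delta,\gamma,\tau)$ such that, for all $S\ge\max(n^2,e^C)$,*

$$c\cdot\mathrm{del}_{C\log S}(G)\ \le\ \kappa(S)\ \le\ C\cdot\mathrm{del}_{(\log S)/C}(G).$$

Suppose, for example, that $G$ is a cubical grid of fixed dimension $h\ge2$. A subcube of side $\ell$ has treewidth $\Theta(\ell^{h-1})$. Cutting the grid into subcubes of treewidth at most $w$ removes $O(n/w^{1/(h-1)})$ links. Conversely, disjoint subcubes of treewidth at least $2w$ each need at least $w$ removals. Therefore

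$$\kappa(S)=\Theta\!\left(n/(\log S)^{1/(h-1)}\right)$$

from $S=n^2$ up to $S=\exp(\Omega(n^{1-1/h}))$. If $G$ is an expander, then $\kappa(S)=\Theta(n)$ up to $S=\exp(\Omega(n))$.

Theorem 1 also shows that even a crude approximation of the whole posterior is exponentially large in the treewidth.

**Corollary 2** *Assume Conditions 1–3, and let $G$ have treewidth $t$. Every model of size $S\le\frac12e^{ct/24}$ is at total variation distance at least $1-e^{-ct/4}$ from $P$.*

The width in Theorem 1 is of order $\tau^{-2}\log S$ for fixed $\Delta$ and $\gamma$. Appendix B shows that this order cannot be improved in general.

## 6 PREVIOUS WORK

Kjærulff [1994] removed weak links from the moral graph, and van Engelen [1997] removed arcs from the network. Choi *et al.* [2005] made deletion depend on the evidence, and Choi and Darwiche [2006] optimized the compensating parameters. Equations (1) are those of structured mean field [Saul and Jordan, 1995], whose error Xing *et al.* [2004] related to the weight of the cut. These works analyze particular simplifications and do not bound what other tractable models can achieve.

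Circuits were proposed as approximating families by Lowd and Domingos [2010] and Shih and Ermon [2020]. Lower bounds on their size usually write a circuit as a sum of products of two factors [Martens and Medabalimi, 2014; Bova *et al.*, 2016]. Amarilli *et al.* [2020] obtained bounds exponential in treewidth for the exact compilation of every monotone CNF of bounded degree and arity. Bounds for approximation are known for particular families [de Colnet and Mengel, 2020; Leland and Choi, 2025].

The closest result we know is due to Le [2026]. For one continuous model on a square lattice, it determines the order of the best KL-divergence of polynomial-size circuits, in both directions. It adds lower bounds over tiles, and matches them by deleting the edges between tiles. The two-dimensional rate in Section 5 therefore has a precedent. Our results cover every graph of bounded degree and all non-degenerate parameters, and include an algorithm and the factors $1+\epsilon$. The main new step is Lemma 3, in which the circuit itself selects the cuts.

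Deletion to small treewidth has been studied as a graph problem [Bansal *et al.*, 2017; Gupta *et al.*, 2019; Włodarczyk, 2025]. Our local search takes its use of terminals and important cuts from Gupta *et al.*, and controls the width by uncrossing. We also use barycentric spanners [Awerbuch and Kleinberg, 2008], the entropy bound for variational mixtures [Jaakkola and Jordan, 1998], and correlation rounding in the style of Jain *et al.* [2019].

## 7 CONCLUSION

For non-degenerate networks of bounded degree, edge deletion attains the best tradeoff available to circuits and tree tensor networks, up to a constant factor in error and a polynomial in size. Any larger advantage of these models must come from high degree, extreme parameters or weak interactions.

Our constants are large, so the results concern rates and do not predict performance at small sizes. They also leave open circuits that combine negative weights with a varying decomposition of scopes.

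## A PROOFS

By Conditions 1 and 2, each variable has at most $1/\gamma$ values, each CPT has at most $\Delta+1$ variables, and each link occurs in at most $\Delta$ CPTs.

We first show that missing links have a cost that adds up.

**Lemma 1** *Let $F$ be a set of links. Suppose that $R$ is a product over a partition $\pi$ with $F\subseteq\mathrm{cut}(\pi)$, or that $R$ factorizes over $G-F$. Then $D(P,R)\ge2c|F|$.*

**Proof.** At most $2\Delta^3$ variables lie within distance 3 of a given link, and at most $2\Delta^4$ links touch them. We can therefore greedily pick $j\ge|F|/(2\Delta^4)$ links of $F$ at pairwise distance at least 4.

Let $W_i$ consist of the endpoints of the $i$th link and their neighbors. These sets are disjoint, no link joins two of them, and $|W_i|\le2\Delta$. Write an instantiation of $V$ as $(y,x_1,\dots,x_j)$, where $x_i$ instantiates $W_i$.

Fix $(y,x_{<i})$ with positive probability under $R$. Let $\mu$ and $\nu$ be the conditional distributions of $W_i$ under $P$ and $R$.

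The conditional probability of a single value given all other variables is at least $\gamma^{\Delta+1}$ under $P$. Indeed, its numerator is a product of at most $\Delta+1$ CPT entries, and its normalizer is at most 1. By averaging and the chain rule, every state has $\mu$-probability at least $\beta=\gamma^{2\Delta(\Delta+1)}$.

Since $y$ fixes all outside neighbors of $W_i$, the distribution $\mu$ is proportional to the product of the CPTs meeting $W_i$. By Condition 3, there are four states $(a,b,z)$, $(a',b',z)$, $(a,b',z)$, $(a',b,z)$ of $W_i$ whose log cross ratio under $\mu$ has absolute value at least $\tau$.

Under either hypothesis, $\nu$ is a product of factors none of which contains both endpoints of the $i$th link. In the first case this is because conditioning and marginalization preserve products over $\pi$. In the second it is because the sets $W_i$ are independent given $y$. Hence

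$$\nu(a,b,z)\,\nu(a',b',z)=\nu(a,b',z)\,\nu(a',b,z).$$

At one of the four states, $\nu/\mu$ must therefore lie outside $(e^{-\tau/4},e^{\tau/4})$. At that state,

$$|\sqrt\mu-\sqrt\nu|\ge\sqrt\beta\,(1-e^{-\tau/8})\ge\sqrt\beta\,\tau/9.$$

It follows that

$$\sum\sqrt{\mu\nu}=1-\tfrac12\sum(\sqrt\mu-\sqrt\nu)^2\le1-\beta\tau^2/162.$$

Expand $P$ and $R$ by the chain rule, and sum over $x_j,\dots,x_1,y$ in that order. We get

$$\sum\sqrt{PR}\le(1-\beta\tau^2/162)^j\le e^{-c|F|}.\qquad\triangle$$

**Lemma 2** *Let $k\ge1$. If a graph has a hierarchy in which at most $k$ edges leave each cluster, then its treewidth is less than $4k$.*

**Proof.** Use the hierarchy as the decomposition tree. Put each vertex in the bag of its leaf. For each edge, put both endpoints in every bag on the path between their leaves. This is a tree decomposition. At most $2k$ paths meet an internal node, since each uses an edge to one of its two children. A leaf bag has at most $k+1$ vertices. So no bag has more than $4k$ vertices. △

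The next two lemmas reduce each kind of model to products. They use nothing about $G$ except its degree.

**Lemma 3** *Let $Q$ have a circuit with at most $S$ gates, and let $k\ge1$. Then $Q$ is a mixture $\sum_\rho p_\rho R_\rho$, indexed by sets $\rho$ of gates, where $R_\rho$ is a product over a partition $\pi_\rho$. The sets $F_\rho=\mathrm{cut}(\pi_\rho)$ satisfy:*

- *$G-F_\rho$ has treewidth less than $4k$;*
- *$k|\rho|\le2|F_\rho|$, and $F_\rho$ is empty if $\rho$ is empty.*

**Proof.** Sample from $Q$ by starting at the root. At a sum gate, visit one input chosen according to the weights. At a product gate, visit both inputs. At a leaf, sample its variable. The visited gates form a tree, because the inputs of a product have disjoint scopes.

Mark gates from the top down, beginning with the root. Let $h$ be a visited gate whose nearest marked proper ancestor is $g$. Mark $h$ if more than $k$ links join $\mathrm{scope}(h)$ to $\mathrm{scope}(g)\setminus\mathrm{scope}(h)$.

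Let $\rho$ be the set of marked gates other than the root. Let $p_\rho$ be its probability, and let $R_\rho$ be the distribution of the sample given $\rho$. We keep only sets with $p_\rho>0$.

*Product form.* Marked gates have distinct scopes, which are nested or disjoint. Thus $\rho$ determines, for each marked $g$, the set $C_g$ of its nearest marked descendants. Put

$$B_g=\mathrm{scope}(g)\setminus\bigcup_{h\in C_g}\mathrm{scope}(h).$$

The nonempty sets $B_g$ form the partition $\pi_\rho$.

Consider running the process from a marked gate $g$ and stopping at every newly marked gate. This returns a set $C$ of gates, together with values $x$ for the variables of $\mathrm{scope}(g)$ outside their scopes. The law $q_g(C,x)$ of the outcome depends only on $g$, because the marking rule never looks above $g$. The full process consists of such runs, each with fresh randomness. Therefore

$$p_\rho R_\rho(x)=\prod_{g\text{ marked}}q_g(C_g,x_{B_g}),$$

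and $R_\rho$ is a product over $\pi_\rho$.

*Width.* Take any execution that yields $\rho$. The sets $\mathrm{scope}(h)\cap B_g$, for $h=g$ and for the unmarked gates $h$ in the run from $g$, form a hierarchy on $B_g$ once empty and repeated sets are dropped. By the marking rule, at most $k$ links join each such set to the rest of $B_g$. Lemma 2 now applies to every block.

*Counting.* Each $h\in\rho$ was marked on account of more than $k$ links, all of which lie in $F_\rho$. Suppose that a link is counted for $h\in C_g$. Then $g$ is the lowest marked gate whose scope contains both endpoints, and $h$ is a member of $C_g$ containing one of them. So each link is counted at most twice. Finally, an empty $\rho$ gives a single block. △

**Lemma 4** *Let $Q$ have tree rank at most $S$, and let $k\ge\Delta$. There are a partition $\pi$ with $m+1$ blocks and a product $R$ over $\pi$ such that, with $F=\mathrm{cut}(\pi)$:*

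- *$Q(x)\le S^mR(x)$ for all $x$, and $km\le2|F|$;*
- *$G-F$ has treewidth less than $4k$;*
- *fewer than $3k$ links leave each block.*

**Proof.** Fix a hierarchy witnessing the rank bound, and start with the single block $V$. Whenever a block $B$ and a cluster $A$ are such that at least $k$ links of $G$ leave each of $B\cap A$ and $B\setminus A$, split $B$ into these two sets. Suppose the process stops after $m$ splits. If $m\ge1$, at least $k$ links leave every block, so $km\le2|F|$.

At the end, fewer than $k$ links join $B\cap A$ to $B\setminus A$, for all $B$ and $A$. Lemma 2 gives the treewidth bound.

Suppose that at least $3k$ links leave a final block $B$. Weight each variable of $B$ by its number of such links, and give other variables weight zero. A minimal cluster $A$ of weight at least $k$ has weight at most $2k$, since it is a leaf or has two children of weight below $k$. Then $A$ permits another split of $B$, a contradiction.

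For the inequality, we show that after $i$ splits $Q\le S^i\prod_BR_B$, where each $R_B$ has rank at most $S$ across $(B\cap A,B\setminus A)$ for every cluster $A$. This holds initially.

Let $B$ be split into $B_1=B\cap A$ and $B_2=B\setminus A$. The conditional distributions $R_B(\cdot|x_{B_2})$ span a space of dimension $s\le S$. Choose $s$ of them with the largest absolute determinant in a basis of that space, and let $R_{B_1}$ be their average. By Cramer's rule, every conditional is a combination of the chosen ones with coefficients in $[-1,1]$. It is therefore at most $sR_{B_1}$ entrywise. Letting $R_{B_2}$ be the marginal of $R_B$, we obtain

$$R_B\le S\,R_{B_1}R_{B_2}.$$

Each new factor is obtained from $R_B$ by a weighted sum over the variables of the other part. Since clusters are nested or disjoint, a cluster that divides one part leaves the other part entirely on one side. The weighted sum thus acts only on rows or only on columns, and cannot raise the rank. △

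**Proof of Theorem 1.** Put $k=w/4$ and $\delta=\mathrm{del}_w(G)$. We may assume $\delta\ge1$. Note that $k\ge\Delta$ and $ck/2\ge\log(2S)$.

Suppose that $Q$ is a circuit, and apply Lemma 3. Every $\rho$ has $|F_\rho|\ge\delta$, so it is nonempty. Also $c|F_\rho|\ge|\rho|\log(2S)$. Subadditivity of the square root, Lemma 1 and the Cauchy–Schwarz inequality give

$$\Big(\sum_x\sqrt{PQ}\Big)^2\le\Big(\sum_\rho\sqrt{p_\rho}\,e^{-c|F_\rho|}\Big)^2\le\sum_\rho e^{-2c|F_\rho|}\le e^{-c\delta}\sum_\rho(2S)^{-|\rho|}.$$

There are at most $S^m$ sets of $m$ gates, so

$$\sum_{\rho\ne\emptyset}(2S)^{-|\rho|}\le\sum_{m\ge1}2^{-m}=1.\tag{2}$$

Hence $D(P,Q)\ge c\delta$.

If $Q$ has tree rank at most $S$, Lemmas 4 and 1 give

$$D(P,Q)\ge2c|F|-m\log S\ge c|F|\ge c\delta.\qquad\triangle$$

**Proof of Theorem 2.** Put $T=6\Delta(w+1)$. We maintain a partition $\pi$ and a hierarchy on each block, such that at most $4T$ links of $G$ leave any cluster. Initially the blocks are singletons. By Lemma 2, the treewidth of $G-\mathrm{cut}(\pi)$ is always less than $16T$.

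Form a graph $H$ from $G$ by subdividing each link of $\mathrm{cut}(\pi)$ with a new vertex, called a *terminal*. For a vertex set $A$ of $H$, let $t(A)$ count its terminals and let $d(A)$ count the edges leaving it. Call $A$ *improving* if

$$d(A)<t(A)\quad\text{and}\quad d(A)+t(A)\le2T.$$

*Using an improving set.* By a minimum cut computation, we may assume that $A$ minimizes $d$ among sets containing exactly the same terminals. Make $A\cap V$ a new block, and remove its variables from the old blocks.

Every link in the new cut either has its terminal outside $A$, or accounts for an edge of $H$ leaving $A$. So the cut shrinks by at least $t(A)-d(A)\ge1$.

To restore the hierarchies, let $Z$ be an old cluster. It contains no terminals, so $d(A\cup Z)\ge d(A)$ and $d(A\setminus Z)\ge d(A)$. The cut function of any graph satisfies

$$d(Z\cap A)+d(Z\cup A)\le d(Z)+d(A),$$

$$d(Z\setminus A)+d(A\setminus Z)\le d(Z)+d(A).$$

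Hence $d(Z\cap A)$ and $d(Z\setminus A)$ are at most $d(Z)$. For subsets of an old block, $d$ equals the number of outgoing links in $G$. We may therefore restrict the hierarchy of each old block $B$ to $B\cap A$ and to $B\setminus A$.

Join the hierarchies of the pieces $B\cap A$ in any order. An edge of $H$ leaving a piece either leaves $A$ or ends at a terminal of $A$. So at most $d(A)+2t(A)\le4T$ links leave any union of pieces, as required.

*Finding an improving set.* We use the enumeration of important cuts [Cygan *et al.*, 2015, Section 8.2]. Given vertices $s,\sigma$ of a graph and an integer $L$, it lists in time $4^L\mathrm{poly}$ a family of vertex sets containing $s$ and excluding $\sigma$. Every connected set that contains $s$, excludes $\sigma$ and has at most $L$ outgoing edges is contained in a listed set with no more outgoing edges.

Join a new vertex $\sigma$ to all terminals, so that $A$ has $d(A)+t(A)$ outgoing edges. Run the enumeration for every $s$, with $L=2T$. If a connected improving set exists, some listed set has at least as large a value of $t$ and no larger a value of $d+t$. That set is also improving.

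We stop when no listed set is improving. This happens after at most $\Delta n$ rounds, and at that point no connected set is improving.

*Size of the final cut.* Let $M=|\mathrm{cut}(\pi)|$ and $\delta=\mathrm{del}_w(G)$. Subdividing edges and attaching pendant vertices preserve treewidth at most $w$, as $w\ge1$. So we can remove $\delta$ edges from $H$ to leave treewidth at most $w$.

Root a tree decomposition of that graph. While more than $T$ terminals remain, take a lowest node whose subtree contains more than $T$ remaining terminals. Remove all edges at the vertices of its bag, and set the vertices of the subtree aside. There are at most $M/T$ rounds, so at most $\Delta(w+1)M/T=M/6$ further edges are removed.

Each resulting component has at most $T$ terminals. It is not improving, so it satisfies $t\le d$ in $H$. Summing over components gives $M\le2(\delta+M/6)$, that is, $M\le3\delta$.

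*Deleting edges of $N$.* Give each CPT that contains an unobserved variable an *anchor*. This is its child $X$ if $X$ is unobserved, and any unobserved parent otherwise. Delete $Y\to X$ whenever $Y$ is unobserved and lies outside the block of the anchor. The new link graph is a subgraph of $G-\mathrm{cut}(\pi)$.

Every changed CPT contained a cut link, so at most $\Delta M$ CPTs change. Old and new entries lie in $[\gamma,1]$. Hence

$$\left|\log\frac{Pr'(x,\mathbf e)}{Pr(x,\mathbf e)}\right|\le\Delta M\log(1/\gamma).$$

Summing over $x$ gives the same bound for $|\log(Pr'(\mathbf e)/Pr(\mathbf e))|$. Adding the two bounds and using $M\le3\delta$ completes the proof. △

**Proof of Theorem 3.** Apply Theorem 2 with the value $w=O(\log S)$ of Theorem 1, which gives $\mathrm{del}_w(G)\le D(P,Q)/c$. △

**Proof of Theorem 4.** It suffices to find a partition $\pi$ of the required width, with cut $F$, and a product $R_0$ over $\pi$ such that

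$$KL(R_0,P)\le KL(Q,P)+c\epsilon|F|.\tag{3}$$

Indeed, let $R$ minimize $KL(\cdot,P)$ among products over $\pi$. Optimality in each block, with the others fixed, gives (1). Lemma 1 gives $c|F|\le KL(R,P)/2$. So $(1-\epsilon/2)KL(R,P)\le KL(Q,P)$, and $(1-\epsilon/2)^{-1}\le1+\epsilon$.

*Circuits.* Apply Lemma 3 with $k=\lceil2\log(2S)/(c\epsilon)\rceil$. If some $\rho$ is empty, take the single block $V$ and $R_0=P$. Otherwise, since $p_\rho R_\rho\le Q$,

$$\sum_\rho p_\rho KL(R_\rho,P)-KL(Q,P)=\sum_\rho p_\rho KL(R_\rho,Q)\le\sum_\rho p_\rho\log\frac1{p_\rho}.$$

By (2) and Gibbs' inequality, the last sum is at most $\sum_\rho p_\rho|\rho|\log(2S)$. This is at most $\sum_\rho p_\rho\,c\epsilon|F_\rho|$. So some $R_\rho$ satisfies (3).

*Tree rank.* Apply Lemma 4 with a value of $k$ chosen below, and call its product $\tilde R$. Then $KL(Q,\tilde R)\le m\log S$. If $m=0$, take $R_0=P$.

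Otherwise, consider the CPTs that meet more than one block. Let $Z_1,\dots,Z_J$ be their sets of unobserved variables, listed in uniformly random order. Here $1\le J\le\Delta|F|$. For $0<\eta<1$, the chain rule gives

$$\sum_{i\le\lceil\eta J\rceil}E\,KL\big(Q(Z_i|Z_{<i}),\tilde R(Z_i|Z_{<i})\big)\le m\log S,$$

where the expectation is over the order and over $Q$. One of these terms is at most $m\log S/(\eta J)$, and in that term $Z_i$ is uniform among the sets not yet listed. Hence there is a union $Y$ of fewer than $\eta J$ of the sets such that

$$\sum_{i=1}^JE_y\,KL\big(Q(Z_i|y),\tilde R(Z_i|y)\big)\le\frac{m\log S}\eta.\tag{4}$$

The sets contained in $Y$ contribute zero to this sum.

Let $Q_y=Q(\cdot|y)$, viewed as a distribution on $V$, and let $R_y$ be the product of its block marginals. A distribution is closest, in the forward divergence, to the product of its own block marginals. So (4) remains true with $R_y(Z_i)$ in place of $\tilde R(Z_i|y)$.

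The entropy of $R_y$ is at least that of $Q_y$. A CPT within one block has the same expected logarithm under both. For each other CPT, the expectations differ by at most $\log(1/\gamma)$ times the total variation distance on $Z_i$. Pinsker's inequality and Cauchy–Schwarz now give

$$E_yKL(R_y,P)\le E_yKL(Q_y,P)+\log(1/\gamma)\sqrt{\frac{Jm\log S}{2\eta}}.$$

The first term on the right equals $KL(Q,P)$ plus the entropy of $Y$ under $Q$. That entropy is at most $\eta J(\Delta+1)\log(1/\gamma)$. Since $m\le2|F|/k$, some $y$ satisfies

$$KL(R_y,P)\le KL(Q,P)+|F|\log(1/\gamma)\left(\eta\Delta(\Delta+1)+\sqrt{\frac{\Delta\log S}{\eta k}}\right).$$

Take $\eta$ to be a small constant times $\epsilon$, and then $k$ to be a large constant times $\epsilon^{-3}\log S$. This gives (3). △

**Proof of Theorem 5.** Apply Lemma 4 with $k=\lceil2\log(2S)/(c\epsilon)\rceil$. Among products over $\pi$, the distribution $P_\pi$ minimizes $KL(P,\cdot)$. Using Lemma 1 in the last step,

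$$KL(P,Q)\ge KL(P,R)-m\log S\ge KL(P,P_\pi)-c\epsilon|F|\ge(1-\epsilon/2)\,KL(P,P_\pi).$$

Summing out the variables outside a block leaves the CPTs inside it, together with one factor on its variables that have an outgoing link. There are fewer than $3k$ such variables. Adding them to every bag of the block's tree decomposition gives treewidth less than $7k$. △

**Proof of Corollary 1.** The lower bound is Theorem 1. For the upper bound, apply Theorem 2 with $w=\lfloor(\log S)/C\rfloor$. A jointree for $P'$ yields a circuit with $n2^{O(w)}$ gates. Since $n\le\sqrt S$, this is at most $S$ when $C$ is large enough. △

**Proof of Corollary 2.** The width in Theorem 1 is at most $12\log(2S)/c\le t/2$. Removing a link lowers treewidth by at most one, so $D(P,Q)\ge ct/2$. One minus the total variation distance equals $\sum\min(P,Q)$, which is at most $\sum\sqrt{PQ}\le e^{-ct/4}$. △

## B EXAMPLE

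We show that circuits can be far better than edge deletion when links are weak.

Let $G$ be a 3-regular expander on $n$ vertices, with $n$ large, and put $t=\sqrt{(\log n)/n}\le1/40$. The network has a uniform root $X_v\in\{-1,1\}$ for each vertex. For each edge $uv$ it has a binary child, whose observed value has probability $(1+tx_ux_v)/2$. Then

$$P(x)\propto f(x)=\prod_{uv}(1+tx_ux_v).$$

Conditions 1 and 2 hold with $\Delta=6$ and $\gamma=1/4$, and every link has strength $\tau=\Theta(t)$.

A graph of treewidth $w$ has a balanced separator with at most $w+1$ vertices. By expansion, there is therefore a constant $\alpha>0$ with $\mathrm{del}_{\alpha n}(G)=\Omega(n)$. By Lemma 1, every distribution that factorizes over a subgraph of treewidth at most $\alpha n$ has divergence $\Omega(t^2n)=\Omega(\log n)$ from $P$, in both directions.

To build a circuit, keep each link independently with probability $1/20$, and give each kept link the factor $1+20tx_ux_v$. Let $g$ be the product of these factors. For every $x$, we have $E\,g(x)=f(x)$ and

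$$\frac{E\,g(x)^2}{f(x)^2}\le\left(1+\frac{19t^2}{(1-t)^2}\right)^{3n/2}\le e^{30nt^2}=n^{30}.$$

Let $\bar g$ be the average of $n^{32}$ independent copies of $g$. Then

$$E\sum_xP(x)\left(\frac{\bar g(x)}{f(x)}-1\right)^2\le n^{-2}.$$

A vertex lies in at most $(3e)^{s-1}$ subtrees of $G$ with $s$ vertices. Its component of kept links thus has size $s$ with probability at most $(3e/20)^{s-1}$. Such a component has a circuit with $O(s2^s)$ gates. Since $6e/20<1$, each copy of $g$ has a circuit of expected size $O(n)$.

By Markov's inequality, some outcome has total size $S=O(n^{33})$ and squared error at most $3n^{-2}$. Normalizing $\bar g$ gives a circuit $Q$. The KL-divergence is at most the $\chi^2$-divergence, so $KL(Q,P)=O(n^{-2})$.

Thus a circuit of polynomial size has vanishing error, while deleting edges to sublinear treewidth gives error $\Omega(\log n)$. Condition 3 cannot be dropped. Moreover, $\tau^{-2}\log S=\Theta(n)$ here, so Theorem 1 would be false with a width of smaller order than $\tau^{-2}\log S$.
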